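# Satisfiability for Knowing How over STRIPS Domains is NExpTime-complete, and Undecidable with Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for the logic of knowing how over linear plans is NP-complete when arbitrary transition systems are admitted as models. We determine its complexity when the model must be a STRIPS planning domain, that is, a set of valuations closed under operators with conjunctive preconditions and unconditional effects. If the domain may use fluents that do not occur in the formula, the problem is NExpTime-complete. It is PSpace-complete if such fluents are excluded, or if every valuation must be a state. If operators may also consume and produce resources, the problem is undecidable, already for finite domains with four resources. The language of the logic is the same in all cases.

## 1 Introduction

On the account of Wang (2015, 2018), to know how to reach a goal is to have a plan for it. His logic, here called $\mathfrak L(\mathsf{Kh})$, has a single modality $\mathsf{Kh}(\psi,\chi)$ and is interpreted over labelled transition systems (LTSs). The modality says that one sequence of actions can be run to completion from every $\psi$-state and always ends in a $\chi$-state. The definition comes from automated planning, and planning is the application usually cited for the logic.

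Areces et al. (2023) placed the satisfiability problem in $\Sigma_2^{\mathsf P}$, and Areces et al. (2026) proved it NP-complete. For each asserted formula $\mathsf{Kh}(\psi,\chi)$, their model contains one action leading from every $\psi$-state to every $\chi$-state. As they observe, the structure of plans is then irrelevant to satisfiability, although it makes model checking PSpace-complete (Demri and Fervari, 2023).

Planning domains need not offer such actions. In STRIPS (Fikes and Nilsson, 1971), the basic language of planning, an action tests a conjunction of literals and overwrites some fluents with fixed values. Not every LTS arises from a propositional planning description (see Yu et al., 2016). The NP bound therefore leaves open the question that the application suggests: *given statements about what an agent can and cannot achieve, is there a planning domain in which they hold?*

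**Contributions.** We answer this question for STRIPS and for STRIPS with resources. The states of a domain may be any non-empty set closed under its operators, so that state invariants can be expressed. A fluent is *auxiliary* if it does not occur in the input formula.

| Models | Satisfiability | Reference |
|---|---|---|
| All LTSs | NP-complete | Areces et al. (2026) |
| STRIPS, with no auxiliary fluents or with all valuations as states | PSpace-complete | Thm. 3 |
| STRIPS | NExpTime-complete | Thms. 1 and 2 |
| STRIPS with resources | undecidable | Thm. 4 |

In particular, satisfiability over STRIPS domains is unconditionally outside NP. The polynomial-size model property fails too: exponentially many fluents always suffice and are sometimes necessary. Model checking over explicitly given STRIPS domains is in $\mathsf P^{\mathsf{NP}}$, so the bounds for the two problems come in the opposite order to those over LTSs. Undecidability holds although formulas cannot mention resources, and although reaching a propositional goal from a given state of such a domain is a decidable coverability problem (Karp and Miller, 1969).

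To our knowledge, satisfiability for $\mathfrak L(\mathsf{Kh})$ has not been studied over these classes. We use the normal form of Areces et al. (2026) and their idea of keeping one action per positive atom. Macro-operators are due to Fikes et al. (1972). Lemma 2 is the familiar analysis of clobbered preconditions (Chapman, 1987), and simulating complex preconditions by extra fluents is standard in the compilation of planning languages (see Nebel, 2000). Identifying a fluent by its interaction with the actions comes from the theory of regions (see Badouel et al., 2015).

The results closest to Theorem 4 concern the synthesis of Petri nets from modal specifications, which is undecidable for pure nets (Feuillade, 2005) and for bounded nets (Schlachter, 2016). From that line of work we borrow the distinction between required and permitted actions, and the simulation of a counter by two complementary places. We give a direct proof, since our domains need be neither pure nor bounded, may have arbitrary auxiliary fluents, and are described in a language that cannot name actions.

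**Outline.** Section 2 presents the logic and the models. Section 3 settles the complexity over STRIPS domains, and Section 4 proves undecidability with resources. Section 5 lists the remaining questions.

## 2 Preliminaries

### 2.1 The logic $\mathfrak L(\mathsf{Kh})$

**Syntax.** Fix countably infinite sets $\mathsf{Prop}$ of propositional symbols and $\mathsf{Act}$ of action symbols. Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \mathsf{Kh}(\varphi,\varphi)\qquad(p\in\mathsf{Prop}).$$
We write $\mathsf A\varphi$ for $\mathsf{Kh}(\neg\varphi,\bot)$, $\mathsf E\varphi$ for $\neg\mathsf{Kh}(\varphi,\bot)$, and $\mathsf{Prop}(\varphi)$ for the set of symbols in $\varphi$. The complement of a literal $\lambda$ is $\bar\lambda$. A set of literals is read as their conjunction.

**Semantics.** An LTS is a tuple $\langle S,(R_a)_{a\in\mathsf{Act}},V\rangle$ with $S\ne\emptyset$, $R_a\subseteq S\times S$ and $V:\mathsf{Prop}\to2^S$. A *plan* is a word $\pi\in\mathsf{Act}^*$, and $R_\pi$ is the composition of the relations along $\pi$. The plan is *strongly executable* at $s$ if, for each prefix $\pi'a$ of $\pi$, every state in $R_{\pi'}(s)$ has an $R_a$-successor.

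**Definition 1.** The truth set $[\![\varphi]\!]\subseteq S$ is defined as usual for symbols and Boolean connectives. A plan $\pi$ is a *witness* for $\mathsf{Kh}(\psi,\chi)$ if it is strongly executable at all states of $[\![\psi]\!]$ and $R_\pi([\![\psi]\!])\subseteq[\![\chi]\!]$. The set $[\![\mathsf{Kh}(\psi,\chi)]\!]$ is $S$ if a witness exists, and $\emptyset$ otherwise. The LTS is a *model of* $\varphi$ if $[\![\varphi]\!]\ne\emptyset$.

Thus $\mathsf A\varphi$ says that $\varphi$ holds at every state, and $\mathsf E\varphi$ that it holds at some state.

### 2.2 STRIPS models

Let $F\subseteq\mathsf{Prop}$ be a finite set of *fluents*, and let $d\geq0$ be a number of *resources*. A *configuration* is a pair $s=(v,\mathbf m)$, where $v$ is a valuation of $F$ and $\mathbf m\in\mathbb N^d$.

**Definition 2.** An *operator* $a$ consists of two consistent sets of literals over $F$, its *precondition* $\mathrm{pre}_a$ and its *effect* $\mathrm{eff}_a$, and two vectors $\mathrm{con}_a,\mathrm{pro}_a\in\mathbb N^d$, the resources it *consumes* and *produces*. Put $\Delta_a=\mathrm{pro}_a-\mathrm{con}_a$. The operator is *applicable* at $s=(v,\mathbf m)$ if $v\models\mathrm{pre}_a$ and $\mathbf m\geq\mathrm{con}_a$. The result is then
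$$s\cdot a=(v[\mathrm{eff}_a],\ \mathbf m+\Delta_a),$$
where $v[\mathrm{eff}_a]$ makes the literals of $\mathrm{eff}_a$ true and agrees with $v$ on all other fluents.

**Definition 3.** A *STRIPS model with $d$ resources* consists of a finite set $F$ of fluents, finitely many operators named by action symbols, and a non-empty set $S$ of configurations, its *states*. We require that $s\cdot a\in S$ whenever $s\in S$ and $a$ is applicable at $s$. A *STRIPS model* is one with $d=0$. It is *full* if $S$ contains all valuations of $F$.

Such a model is viewed as an LTS in the evident way, with empty relations for unused action symbols. This LTS is deterministic, so we say *executable* for strongly executable and write $s\cdot\pi$ for the result of $\pi$. For a set $X$ of states, $X\cdot\pi$ is the set of results.

For a word $\pi$ of operators, its *cumulative effect* $\mathrm{eff}_\pi$ gives each fluent the value assigned by the last operator of $\pi$ whose effect mentions it, if there is one.

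**Lemma 1.** *Let $\pi$ be a word of operators that is executable at some configuration. There is an operator with effect $\mathrm{eff}_\pi$, the* macro *of $\pi$, that is applicable exactly where $\pi$ is executable and gives the same result.*

*Proof.* For the empty plan $\varepsilon$, take the operator that tests and changes nothing. By induction, it suffices to treat a word $ab$. Since $ab$ is executable somewhere, $\mathrm{eff}_a$ contradicts no literal of $\mathrm{pre}_b$. Take
$$\mathrm{pre}=\mathrm{pre}_a\cup(\mathrm{pre}_b\setminus\mathrm{eff}_a),\qquad \mathrm{con}=\max(\mathrm{con}_a,\mathrm{con}_b-\Delta_a),\qquad \mathrm{pro}=\mathrm{con}+\Delta_a+\Delta_b.$$
The set $\mathrm{pre}$ is consistent because it holds wherever $ab$ is executable, and $\mathrm{pro}\geq\mathrm{pro}_b\geq0$. ∎

The next observation transfers information between unrelated states. It drives Theorems 2 and 4.

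**Lemma 2.** *If a set $\Lambda$ of literals holds after some execution of $\pi$, then every execution of $\pi$ that starts in a configuration satisfying $\Lambda$ ends in one.*

*Proof.* The hypothesis implies that $\mathrm{eff}_\pi$ contradicts no literal of $\Lambda$. ∎

**Example 1.** Consider
$$\mathsf{Kh}(\top,p\vee q)\wedge\mathsf E(\neg p\wedge\neg q)\wedge\neg\mathsf{Kh}(\top,p)\wedge\neg\mathsf{Kh}(\top,q).$$
This formula holds in the LTS with states $\emptyset,\{p\},\{q\}$ and one action leading from every state to both $\{p\}$ and $\{q\}$. It has no STRIPS model. Indeed, the cumulative effect of a witness for the first conjunct must contain $p$ or $q$, and that plan refutes one of the last two conjuncts.

### 2.3 The satisfiability problem

For a class $\mathcal C$ of models we consider the following problem.

> **SAT($\mathcal C$)**
> **Input:** a formula $\varphi$ of $\mathfrak L(\mathsf{Kh})$.
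> **Question:** does $\varphi$ have a model in $\mathcal C$?

For STRIPS models, with or without resources, we require $\mathsf{Prop}(\varphi)\subseteq F$. The fluents in $F\setminus\mathsf{Prop}(\varphi)$ are the *auxiliary* ones.

### 2.4 Conjunctions of atoms

A *conjunction of atoms* is a formula
$$\bigwedge_{i\in I}\mathsf{Kh}(\psi_i,\chi_i)\ \wedge\ \bigwedge_{j\in J}\neg\mathsf{Kh}(\psi_j,\chi_j),\tag{$*$}$$
where $I$ and $J$ are disjoint and all arguments are propositional. The atoms indexed by $I$ are *positive*, and the others *negative*. The following lemma is the first step of the algorithm of Areces et al. (2026). We recall its proof because we need it model by model.

**Lemma 3.** *There is a nondeterministic polynomial-time procedure that maps $\varphi$ to conjunctions of atoms over the same symbols, each with $J\neq\emptyset$, such that an LTS is a model of $\varphi$ iff it is a model of some output.*

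*Proof.* Choose an innermost $\mathsf{Kh}$-subformula and guess its truth value, which does not depend on the state. Record the corresponding positive or negative atom, and replace the subformula by $\top$ or $\bot$. Repeat until a propositional formula $\varphi_0$ remains, and record $\neg\mathsf{Kh}(\varphi_0,\bot)$. ∎

**Lemma 4.** *If $(*)$ holds in a STRIPS model with $d$ resources, then it holds in one with the same fluents, resources and states whose operators are $(a_i)_{i\in I}$, where $a_i$ is a witness for $\mathsf{Kh}(\psi_i,\chi_i)$.*

*Proof.* Let $a_i$ be the macro of a witness for the $i$-th atom, using the witness $\varepsilon$ if $[\![\psi_i]\!]=\emptyset$. The states are closed under these operators. A new witness for $\mathsf{Kh}(\psi_j,\chi_j)$ would expand to a witness in the original model. ∎

Determinism alone is not responsible for our lower bounds. A small change to the construction of Areces et al. (2026) shows this.

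**Proposition 1.** *Every formula that has a model has a finite deterministic model in which distinct states have distinct valuations.*

*Proof.* By Lemma 3, consider a model $\mathfrak M$ of $(*)$. Let $W$ be the set of valuations of the symbols of $(*)$ that occur in $\mathfrak M$. For $i\in I\cup J$, let $X_i,Y_i\subseteq W$ be defined by $\psi_i,\chi_i$. If $i\in I$ and $X_i\ne\emptyset$, then $Y_i\ne\emptyset$, and we fix a surjection $f_i:W\to Y_i$.

Take the states $W\times W$, with the second component encoded by fresh symbols. For each such $i$, let $a_i$ map $(v,h)$ to $(f_i(h),h)$ when $v\in X_i$. The positive atoms hold. Suppose that $a_{i_1}\cdots a_{i_k}$ witnesses $\mathsf{Kh}(\psi_j,\chi_j)$ for some $j\in J$. As $X_j\ne\emptyset$, the first components reached after $a_{i_l}$ are exactly $Y_{i_l}$. Hence $X_j\subseteq X_{i_1}$, $Y_{i_l}\subseteq X_{i_{l+1}}$ for $l<k$, and $Y_{i_k}\subseteq Y_j$. If $k=0$, we get $X_j\subseteq Y_j$ instead. Concatenating witnesses in $\mathfrak M$ now contradicts the $j$-th atom. ∎

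## 3 The Satisfiability Problem over STRIPS Models is NExpTime-complete

The proof has three steps.

- (a) We compress any model to exponential size, in such a way that it can also be checked in exponential time.
- (b) We show that atoms can prescribe the exact effect of an operator on the fluents of the formula, while leaving part of its precondition open.
- (c) We use the open part of one precondition to store the solution of an exponentially large constraint problem.

Afterwards we show what changes when auxiliary fluents are unavailable.

### 3.1 Small model property

**Lemma 5.** *Let $P$ be the set of symbols of $(*)$ and let $n=|I|$. If $(*)$ has a STRIPS model, then it has one with $n$ operators, at most $|P|+6^n$ fluents and at most $2^{|P|}(n+1)!$ states, in which all preconditions consist of positive literals.*

*Proof.* Start from a model $\mathfrak M$ as in Lemma 4. The *signature* of a literal $\lambda$ over its fluents is the triple
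$$\big(\{i\mid\lambda\in\mathrm{pre}_{a_i}\},\ \{i\mid\lambda\in\mathrm{eff}_{a_i}\},\ \{i\mid\bar\lambda\in\mathrm{eff}_{a_i}\}\big).$$
The last two sets are disjoint, so there are at most $6^n$ signatures.

The new model $\mathfrak M'$ has the fluents $P$ and a fresh fluent $h_\sigma$ for each signature $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ that some literal has. Its operator $a_i'$ has precondition $\{h_\sigma\mid i\in\sigma_1\}$. The effect of $a_i'$ consists of the literals of $\mathrm{eff}_{a_i}$ over $P$, the literals $h_\sigma$ with $i\in\sigma_2$, and the literals $\neg h_\sigma$ with $i\in\sigma_3$.

Call a non-empty set $X$ of states of $\mathfrak M$ a *block* if its members agree on $P$. Let $\lfloor X\rfloor$ be the valuation that agrees with them on $P$, and that makes $h_\sigma$ true iff all literals of signature $\sigma$ hold at all states of $X$. Then:

1. $a_i'$ is applicable at $\lfloor X\rfloor$ iff $a_i$ is applicable at every state of $X$.
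2. In that case, $X\cdot a_i$ is a block and $\lfloor X\rfloor\cdot a_i'=\lfloor X\cdot a_i\rfloor$.

Item 1 holds because $\mathrm{pre}_{a_i}$ consists exactly of the literals whose signature has $i\in\sigma_1$. For item 2, observe that $a_i$ makes all literals of signature $\sigma$ true if $i\in\sigma_2$, makes all of them false if $i\in\sigma_3$, and changes none of them otherwise. Both items extend to plans by induction, and from now on we identify $a_i$ with $a_i'$.

For each valuation $v$ of $P$ occurring in $\mathfrak M$, let $X_v$ be the block of all states that extend $v$. The states of $\mathfrak M'$ are the valuations reachable from the $\lfloor X_v\rfloor$. Each of them has the form $\lfloor X\rfloor$ for a block $X$.

Let $\psi,\chi$ be propositional formulas over $P$. A witness for $\mathsf{Kh}(\psi,\chi)$ in $\mathfrak M$ works on every block of $\psi$-states, so it is a witness in $\mathfrak M'$. A witness in $\mathfrak M'$ works at $\lfloor X_v\rfloor$ for every $v\models\psi$ that occurs, so it is a witness in $\mathfrak M$. Thus $\mathfrak M'$ satisfies $(*)$.

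Finally, $\mathrm{eff}_\pi$ does not change if we delete from $\pi$ all but the last occurrence of each operator. There are at most $(n+1)!$ words without repetitions, and hence at most $(n+1)!$ cumulative effects. This gives the bound on the states. ∎

**Theorem 1.** *Satisfiability over STRIPS models is in NExpTime.*

*Proof.* Guess a conjunction of atoms by Lemma 3, and a model within the bounds of Lemma 5. Check that its states are closed under its operators.

To evaluate $\mathsf{Kh}(\psi,\chi)$, explore the sets of states reachable from $[\![\psi]\!]$, moving from $X$ to $X\cdot a$ whenever $a$ is applicable throughout $X$. The atom holds iff a subset of $[\![\chi]\!]$ is reached. Every set reached is determined by a cumulative effect, so there are at most $(n+1)!$ of them. The whole check takes deterministic exponential time. ∎

For comparison, we record a bound for model checking.

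**Proposition 2.** *Model checking $\mathfrak L(\mathsf{Kh})$ over STRIPS models whose states are listed explicitly is in $\mathsf P^{\mathsf{NP}}$.*

*Proof.* Let $\pi$ be a shortest witness for $\mathsf{Kh}(\psi,\chi)$. If $[\![\psi]\!]=\emptyset$, then $\pi=\varepsilon$. Otherwise fix $s\in[\![\psi]\!]$. For a prefix $\pi'$, the effect $\mathrm{eff}_{\pi'}$ is determined by $s\cdot\pi'$ and by the set of fluents that it mentions. These sets form an increasing chain. Distinct prefixes have distinct cumulative effects, since otherwise $\pi$ could be shortened. Hence $|\pi|<(|F|+1)|S|$, and a formula can be evaluated bottom-up with one NP query per modality. ∎

### 3.2 Specifying operators by atoms

In this subsection, models may have resources. All our lower bounds go through the following intermediate problem.

**Definition 4.** A *specification* $\Sigma$ consists of:

- a finite set $P$ of fluents and a finite set $B$ of at least three action symbols;
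- for each $b\in B$, consistent sets $g_b$ (the *guard*) and $u_b$ (the *update*) of literals over $P$, and a propositional formula $\mathit{must}_b$ over $P$, which is $\top$ unless stated otherwise;
- a propositional formula $\mathit{safe}$ over $P$;
- a finite set $\mathit{Neg}$ of pairs of propositional formulas over $P$.

An *implementation* of $\Sigma$ is a STRIPS model, possibly with resources, with fluents $F\supseteq P$ and operators $B$, such that:

- **(I1)** $g_b\subseteq\mathrm{pre}_b$, and the literals of $\mathrm{eff}_b$ over $P$ are exactly $u_b$;
- **(I2)** $b$ is applicable at every state satisfying $g_b\wedge\mathit{must}_b$;
- **(I3)** every state satisfies $\mathit{safe}$;
- **(I4)** $\mathsf{Kh}(\psi,\chi)$ is false for all $(\psi,\chi)\in\mathit{Neg}$.

The implementation is *plain* if each $\mathrm{pre}_b\setminus g_b$ consists of positive literals over $F\setminus P$.

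Where $g_b$ holds and $\mathit{must}_b$ fails, an implementation is allowed to block $b$. However, it can do so only through the precondition and the consumption of $b$.

**Lemma 6.** *From $\Sigma$ one can compute in polynomial time a conjunction of atoms $\varphi_\Sigma$ with the following properties.*

*(a) If $\varphi_\Sigma$ holds in a STRIPS model with $d$ resources, then $\Sigma$ has an implementation with the same fluents and resources, on a subset of its states.*

*(b) If $\Sigma$ has a plain implementation with fluents $F$ and $d$ resources, then $\varphi_\Sigma$ holds in a STRIPS model with $d$ resources whose auxiliary fluents are $F\setminus P$. This model is finite if the implementation is finite and no operator increases the total amount of resources.*

*Proof.* Take fresh fluents $\mathit{new}$ and $\mathit{En}=\{\mathit{en}_b\mid b\in B\}$. Put
$$\mathit{run}=\bigwedge_{b\in B}\mathit{en}_b,\qquad \psi_b=\mathit{en}_b\wedge g_b\wedge\big(\mathit{new}\vee(\mathit{run}\wedge\mathit{must}_b)\big).$$
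Call a literal over $P\cup\mathit{En}$ *open for $b$* if it is not in $g_b\cup\{\mathit{en}_b\}$. The conjuncts of $\varphi_\Sigma$ are:

1. $\mathsf{Kh}(\psi_b,u_b)$, for each $b\in B$.
2. For each $b\in B$ and each $\lambda$ open for $b$, the atom $\mathsf E(\psi_b\wedge\bar\lambda)$ if $\lambda\in u_b$, and the atom $\neg\mathsf{Kh}(\psi_b,\lambda)$ otherwise.
3. $\mathsf E\,\mathit{run}$, $\mathsf A(\mathit{run}\to\mathit{safe})$, and $\neg\mathsf{Kh}(\mathit{run}\wedge\psi,\chi)$ for each $(\psi,\chi)\in\mathit{Neg}$.

(a) Consider a model of $\varphi_\Sigma$. The atoms in item 2 imply $[\![\psi_b]\!]\neq\emptyset$, so a witness for $\mathsf{Kh}(\psi_b,u_b)$ has a macro $\hat b$. We claim that
$$\lambda\in\mathrm{eff}_{\hat b}\iff\lambda\in u_b\qquad\text{for every }\lambda\text{ open for }b.\tag{1}$$
If $\lambda\in u_b$, then $\lambda$ is false at some $\psi_b$-state and true after $\hat b$, so $\lambda\in\mathrm{eff}_{\hat b}$. If $\lambda\notin u_b$, then $\lambda\in\mathrm{eff}_{\hat b}$ would contradict $\neg\mathsf{Kh}(\psi_b,\lambda)$.

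Obtain the operator $b$ from $\hat b$ by adding $g_b$ to its precondition and replacing the part of its effect over $P\cup\mathit{En}$ by $u_b$. The new precondition is consistent, since it holds at the $\psi_b$-states.

Let $b$ be applicable at a $\mathit{run}$-state $s$. Every literal over $P\cup\mathit{En}$ that is false at $s$ is open for $b$. By (1), $b$ makes it true iff $\hat b$ does. Hence $s\cdot b=s\cdot\hat b$, and this is again a $\mathit{run}$-state. So the $\mathit{run}$-states, which exist by item 3, form a model with operators $B$.

Condition (I1) holds by construction, (I2) by item 1, and (I3) by item 3. A witness violating (I4) would expand to a witness for $\mathsf{Kh}(\mathit{run}\wedge\psi,\chi)$ in the original model, contrary to item 3.

(b) Take a plain implementation. After renaming, it does not use the fresh fluents. Add $\mathit{en}_b$ to the precondition of each $b$, and $\neg\mathit{new}$ to its effect. Extend each old state by making all of $\mathit{En}$ true and $\mathit{new}$ false.

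Call a configuration a *seed* if it satisfies $\mathit{new}\wedge\neg\mathit{run}$, makes all of $F\setminus P$ true, and has resource vector $\sum_b\mathrm{con}_b$. Add as states all seeds and all configurations reachable from them. The claim about finiteness is immediate. Moreover, $\varphi_\Sigma$ mentions every fluent of $P\cup\mathit{En}\cup\{\mathit{new}\}$, so the auxiliary fluents are $F\setminus P$.

No operator changes $\mathit{En}$. Thus the $\mathit{run}$-states form a copy of the implementation, and the atoms in item 3 hold. Only seeds satisfy $\mathit{new}$. So $b$ is applicable at every $\psi_b$-state: at $\mathit{run}$-states by (I2), and at seeds by plainness. This gives item 1.

For item 2, let $\lambda$ be open for $b$. The set $g_b\cup\{\mathit{en}_b,\bar\lambda\}$ is consistent, and it requires at most two fluents of $\mathit{En}$ to be true. Since $|B|\geq3$, some seed satisfies it. Choose such a seed $s$ with as few fluents of $\mathit{En}$ true as possible. Then $s\models\psi_b\wedge\bar\lambda$, which settles the case $\lambda\in u_b$.

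Now suppose $\lambda\notin u_b$. If $\lambda$ is over $\mathit{En}$, no operator makes it true. If $\lambda$ is over $P$, then $\mathit{en}_b$ is the only fluent of $\mathit{En}$ true at $s$. Only $b$ can then be applied in an execution from $s$, and $b$ does not make $\lambda$ true. In both cases $\neg\mathsf{Kh}(\psi_b,\lambda)$ holds. ∎

### 3.3 The lower bound

An instance of the *selection problem* consists of numbers $1\leq\ell\leq k$ in unary and a propositional formula $\mathit{ok}$ in $2k$ variables. A *solution* is a set $C\subseteq\{0,1\}^k$ such that:

- every word in $\{0,1\}^\ell$ is a prefix of a member of $C$, and
- $\mathit{ok}(r,r')$ holds for all $r,r'\in C$.

Deciding whether a solution exists is NExpTime-hard. To see this, recall that the following problem is NExpTime-complete: given tiles with horizontal and vertical compatibility relations and a word of $n$ tiles, decide whether the $2^n\times2^n$ torus has a tiling whose first row begins with that word (Börger et al., 1997, Sec. 6.1). Let a word $r$ encode a position in its first $\ell=2n$ bits and a tile in the remaining bits. A formula $\mathit{ok}(r,r')$ of polynomial size says that $r$ carries a tile code respecting the initial condition, and that the two tiles are compatible if the positions are adjacent. Tilings give solutions, and choosing one member of a solution for each position gives a tiling.

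Given an instance, we define a specification $\Sigma$. Its fluents are $\mathit{done}$, a read-only register $Z=Z_1\dots Z_k$ and, for $t\in\{1,2\}$, a register $X^t=X^t_1\dots X^t_k$ with cursor fluents $c^t_0,\dots,c^t_k$. Put $\mathit{init}=c^1_0\wedge c^2_0$. There are two kinds of action.

- For $t\in\{1,2\}$, $1\leq i\leq k$ and $\beta\in\{0,1\}$, the *writer* $w_{t,i,\beta}$ has guard $\{c^t_{i-1}\}$. Its update makes $c^t_i$ true, makes $c^t_{i-1}$ and $\mathit{done}$ false, and sets $X^t_i$ to $\beta$.
- The action $\mathit{check}$ has empty guard, update $\{\mathit{done}\}$, and
$$\mathit{must}_{\mathit{check}}=\mathit{init}\vee\bigvee_{t\in\{1,2\}}\big(c^t_k\wedge c^{3-t}_0\wedge X^t=Z\big).$$

Finally, let
$$\mathit{safe}=\big(\mathit{done}\wedge c^1_k\wedge c^2_k\to\mathit{ok}(X^1,X^2)\big),\qquad \mathit{Neg}=\{(\mathit{init},\ X^1_1\dots X^1_\ell\neq Z_1\dots Z_\ell)\}.$$

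For $r\in\{0,1\}^k$, put $w_t(r)=w_{t,1,r_1}\cdots w_{t,k,r_k}$. In any implementation, this plan is executable wherever $c^t_0$ holds. It establishes $c^t_k\wedge X^t=r$, and it does not change $Z$, the other register or the other cursor.

**Lemma 7.** *If $\Sigma$ has an implementation without resources, then the instance has a solution. If the instance has a solution, then $\Sigma$ has a plain implementation without resources.*

*Proof.* Given an implementation without resources, let $C$ be the set of values of $Z$ at $\mathit{init}$-states. Let $x\in\{0,1\}^\ell$. The plan $w_1(x0^{k-\ell})$ is executable at all $\mathit{init}$-states, and by (I4) it is not a witness for the pair in $\mathit{Neg}$. So $x$ is a prefix of a member of $C$.

Let $\Lambda=\mathrm{pre}_{\mathit{check}}$. Take $r\in C$, $t\in\{1,2\}$ and an $\mathit{init}$-state with $Z=r$. From this state, $w_t(r)$ leads to a state satisfying $\mathit{must}_{\mathit{check}}$, and hence $\Lambda$. By Lemma 2,
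$$\text{for all }r\in C\text{ and }t\in\{1,2\},\text{ every execution of }w_t(r)\text{ preserves }\Lambda.\tag{2}$$
Now let $r,r'\in C$. Every $\mathit{init}$-state satisfies $\Lambda$ by (I2). By (2), the plan $w_1(r)\,w_2(r')\,\mathit{check}$ is executable there. The resulting state is safe, so $\mathit{ok}(r,r')$ holds. Thus $C$ is a solution.

Conversely, let $C$ be a solution. Add a fluent $h_{t,r}$ for each $t\in\{1,2\}$ and each $r\in\{0,1\}^k\setminus C$. The precondition of $\mathit{check}$ consists of all these fluents, and the precondition of a writer is its guard. Writers have the following effects in addition to their updates.

- The writer $w_{t,1,\beta}$ makes $h_{t,r}$ true if $r_1\ne\beta$, and false otherwise.
- For $i\geq2$, the writer $w_{t,i,\beta}$ makes $h_{t,r}$ true if $r_i\neq\beta$, and leaves it unchanged otherwise.

For each $r\in C$, take the valuation in which $Z=r$, the fluents $c^1_0,c^2_0$ and all $h$-fluents are true, and the remaining fluents are false. The states are the valuations reachable from these.

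By induction, the following holds at every state and for each $t$. Exactly one $c^t_i$ is true. If $i=0$, all $h_{t,r}$ are true. If $i\geq1$, then $h_{t,r}$ is false iff $X^t$ and $r$ agree on their first $i$ bits. In particular, when $c^t_k$ holds, all $h_{t,r}$ are true iff $X^t\in C$.

Condition (I1) is clear, and (I2) follows because $Z\in C$ at every state. If $\mathit{done}$ holds, the last operator applied was $\mathit{check}$, so all $h$-fluents are true. If $c^1_k\wedge c^2_k$ also holds, then $X^1,X^2\in C$, which gives (I3).

For (I4), note that all $\mathit{init}$-states agree on $X^1$, and they still agree after any plan executable at all of them. The first $\ell$ bits of $Z$ take every possible value among these states and never change. So no plan makes the two prefixes differ everywhere. ∎

Lemmas 6 and 7 reduce the selection problem to satisfiability over STRIPS models. Together with Theorem 1, this gives our first main result.

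**Theorem 2.** *Satisfiability over STRIPS models, with auxiliary fluents allowed, is NExpTime-complete. Hardness holds for conjunctions of atoms.*

By Lemma 5, the same holds if negative preconditions are forbidden. The reduction also shows that the exponential bounds of that lemma cannot be made polynomial.

**Corollary 1.** *For each $k\geq2$ there is a formula of size polynomial in $k$ that has STRIPS models, all of which have at least $2^{k-1}$ states and at least $2^{k-1}$ fluents.*

*Proof.* Call a word *even* or *odd* according to its number of ones. Take $\ell=k-1$, and let $\mathit{ok}(r,r')$ say that $r$ is even, which needs size $O(k^2)$. The only solution is the set of even words, and $\varphi_\Sigma$ has a STRIPS model. By Lemma 6(a), it suffices to bound an arbitrary implementation without resources. By the proof of Lemma 7, every even word is the value of $Z$ at some state. This gives $2^{k-1}$ states.

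Let $r$ be odd. The cumulative effect of $w_1(r)$ contradicts some $\lambda_r\in\Lambda$, since otherwise (2) shows that $w_1(r)\,w_2(0^k)\,\mathit{check}$ reaches an unsafe state. For even $r$, it contradicts no literal of $\Lambda$, again by (2).

Consider the last writer of $w_1(r)$ whose effect mentions the fluent of $\lambda_r$. It must be the first writer. Otherwise, flipping $r_1$ would give an even word whose plan falsifies $\lambda_r$.

Suppose that $\lambda_r=\lambda_{r'}$ for distinct odd $r,r'$. These words differ at some position $i\geq2$, and neither of their $i$-th writers affects this fluent. So flipping $r_i$ gives an even word whose plan falsifies $\lambda_r$, a contradiction. Hence the consistent set $\Lambda$ contains $2^{k-1}$ distinct literals. ∎

### 3.4 Satisfiability without auxiliary fluents

**Theorem 3.** *Satisfiability is PSpace-complete over STRIPS models without auxiliary fluents, and also over full STRIPS models.*

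*Proof.* *Membership.* Consider first models without auxiliary fluents. Following Lemmas 3 and 4, guess a conjunction $(*)$ and operators $(a_i)_{i\in I}$ over $\mathsf{Prop}(\varphi)$. Call a valuation $v$ *good* if, for each $i\in I$ with $v\models\psi_i$, the operator $a_i$ is applicable at $v$ and $v\cdot a_i\models\chi_i$. Let $S^*$ be the set of valuations from which only good valuations are reachable. Membership in $S^*$ is decidable in polynomial space.

The set $S^*$ is the largest closed set on which each $a_i$ witnesses its atom. Passing to a larger closed set of states preserves negative atoms. So it suffices to check the negative atoms on $S^*$. As $J\ne\emptyset$, this also ensures $S^*\ne\emptyset$.

To search for a witness for $\mathsf{Kh}(\psi_j,\chi_j)$, guess it letter by letter and store only its cumulative effect. Test applicability of the next letter, and the goal at the end, by enumerating the $\psi_j$-valuations in $S^*$. This uses nondeterministic polynomial space. By Savitch's theorem, both the absence of a witness and the whole procedure are in PSpace.

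In a full model, the $\psi_i$-states, if there are any, take all values on the auxiliary fluents. So the preconditions of the operators built in Lemma 4 mention no auxiliary fluent, and these fluents can be deleted. We then use the same procedure and check in addition that every valuation is good.

*Hardness.* It is PSpace-complete to decide whether given STRIPS operators lead from a given valuation $v_0$ to one satisfying a given conjunction of literals $\gamma$ (Bylander, 1994). By duplicating operators, assume that there are at least three. Let $\Sigma$ have their preconditions as guards and their effects as updates. Put $\mathit{safe}=\top$ and $\mathit{Neg}=\{(v_0,\gamma)\}$, reading $v_0$ as a conjunction of literals.

If a plan exists, it violates (I4) in any model satisfying (I1) and (I2). Then $\varphi_\Sigma$ has no STRIPS model, by Lemma 6(a). If no plan exists, the given operators on all valuations form a plain implementation. Lemma 6(b) then gives a model of $\varphi_\Sigma$ without auxiliary fluents. This model can be enlarged to a full one. Negative atoms are preserved, and the positive atoms still hold because $\mathrm{pre}_b=g_b\cup\{\mathit{en}_b\}$ and $\mathit{safe}=\top$. Since PSpace is closed under complement, both problems are PSpace-hard. ∎

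## 4 The Satisfiability Problem with Resources is Undecidable

We use deterministic two-counter machines, started at a state $q_0$ with both counters zero. There are two final states, $\mathit{acc}$ and $\mathit{rej}$. Every other state has exactly one instruction, of one of the following forms, where $c\in\{1,2\}$:

- increment counter $c$ and go to $q'$;
- if counter $c$ is zero go to $q'$, and otherwise decrement it and go to $q''$.

These machines simulate Turing machines effectively (Minsky, 1967). By the standard inseparability argument, no decidable set contains all rejecting machines and no accepting machine.

We build a specification that can be implemented if the machine rejects, and cannot if it accepts. The difficulty is that a specification cannot mention counter values. It therefore cannot require a zero test to succeed whenever the counter is zero, and an implementation might avoid $\mathit{acc}$ by blocking a true test. We prevent this by adding side branches, at whose ends the control location alone guarantees that a test is true. The test can be required there, and we show that this forces it to succeed in the main computation too.

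### 4.1 From machines to specifications

Fix a machine. The *tests* are $\mathit{zero}_c$ and $\mathit{pos}_c$ for $c\in\{1,2\}$. They are *true* at $\mathbf n\in\mathbb Z^2$ if $n_c=0$ and if $n_c>0$, respectively. The *moves* are $\mathit{inc}_c$, $\mathit{dec}_c$ and $\mathit{nop}$. We define a graph $G$ in which each edge $q\xrightarrow{[t]\,x}q'$ carries a move $x$ and possibly a test $t$. Its *locations* are the machine states, new locations $o,o_1,o_2,\mathit{cal}$, and a location $p_t$ for each test $t$. The edges are as follows, for $c\in\{1,2\}$.

- *Entry.* The three *cycles* $o\xrightarrow{\mathit{nop}}o$ and $o\xrightarrow{\mathit{inc}_c}o_c\xrightarrow{\mathit{dec}_c}o$, and the edges $o\xrightarrow{\mathit{nop}}q_0$ and $o\xrightarrow{\mathit{nop}}p_{\mathit{zero}_c}$.
- *Machine.* An edge $q\xrightarrow{\mathit{inc}_c}q'$ for each increment instruction, and edges $q\xrightarrow{[\mathit{zero}_c]\,\mathit{nop}}q'$ and $q\xrightarrow{[\mathit{pos}_c]\,\mathit{dec}_c}q''$ for each conditional instruction.
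- *Calibration.* An edge $q\xrightarrow{\mathit{nop}}\mathit{cal}$ for each machine state $q$, the edges $\mathit{cal}\xrightarrow{[\mathit{pos}_c]\,\mathit{dec}_c}\mathit{cal}$ and $\mathit{cal}\xrightarrow{\mathit{inc}_c}p_{\mathit{pos}_c}$, and an edge $\mathit{cal}\xrightarrow{[t]\,\mathit{inc}_c}p_t$ for each test $t$ on counter $3-c$.

All *paths* start at $o$. The *value* of a path is the vector $\mathbf n\in\mathbb Z^2$ that counts its increments minus its decrements. A test on an edge is *used at* the value of the path preceding that edge. A path is *faithful* if all its tests are true at the values where they are used. By inspection of the edges:

- faithful paths have values in $\mathbb N^2$;
- if a faithful path ends in $p_t$, then $t$ is true at its value;
- if the machine rejects, then the values of faithful paths are bounded, and none of these paths ends in $\mathit{acc}$.

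The specification $\Sigma$ has fluents $\mathit{on}$ and $\mathit{lab}$, fluents $\mathit{at}_q$ and $\mathit{to}_q$ for each location $q$, a fluent $\mathit{go}_x$ for each move $x$, and a fluent $\mathit{seen}_t$ for each test $t$. Its actions are the following.

| Action | Guard | Update |
|---|---|---|
| each test $t$ | empty | $\mathit{seen}_t$ true |
| $\mathit{sel}_e$, for each edge $e=q\xrightarrow{[t]\,x}q'$ | $\neg\mathit{lab}$, $\mathit{at}_q$, and $\mathit{seen}_t$ if $e$ has a test | $\mathit{go}_x$ and $\mathit{to}_{q'}$ true; all other $\mathit{go}$- and $\mathit{to}$-fluents false |
| each move $x$ | $\mathit{on}$, $\mathit{go}_x$ | all $\mathit{at}$-, $\mathit{go}$- and $\mathit{seen}$-fluents false |
| $\mathit{arr}_q$, for each location $q$ | $\mathit{to}_q$, all $\mathit{go}$-fluents false | $\mathit{at}_q$ true |
| $\mathit{start}$ | $\neg\mathit{on}$ | $\mathit{on}$, $\mathit{at}_o$ and $\mathit{to}_o$ true; all other fluents except $\mathit{lab}$ false |

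No action changes $\mathit{lab}$. Only tests have a non-trivial $\mathit{must}$-formula. We put
$$\mathit{must}_t=\mathit{lab}\vee\neg\mathit{on}\vee\mathit{at}_{p_t},\qquad \mathit{safe}=\mathit{lab}\vee\neg\mathit{on}\vee\neg\mathit{at}_{\mathit{acc}}.$$
Let $\mathit{root}$ say that all $\mathit{at}$- and $\mathit{to}$-fluents are true and all other fluents of $\Sigma$ are false. The set $\mathit{Neg}$ consists of $(\mathit{root},\bot)$ and the pairs $(\mathit{lab}\wedge g_b,\bot)$, where $b$ is a move or $\mathit{start}$. Thus (I4) says that $\mathit{root}$ and each of these formulas $\mathit{lab}\wedge g_b$ hold somewhere.

### 4.2 Rejecting machines

**Lemma 8.** *If the machine rejects, then $\Sigma$ has a finite plain implementation with four resources and no further fluents, in which no operator increases the total amount of resources.*

*Proof.* Choose $N\geq1$ such that all faithful paths have values in $[0,N]^2$. Preconditions and effects are the guards and updates. The resources are $\mathit{val}_c$ and $\mathit{gap}_c$ for $c\in\{1,2\}$, and they are used only as follows.

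- $\mathit{inc}_c$ consumes one unit of $\mathit{gap}_c$ and produces one of $\mathit{val}_c$. The move $\mathit{dec}_c$ does the opposite.
- $\mathit{zero}_c$ consumes and produces $N$ units of $\mathit{gap}_c$.
- $\mathit{pos}_c$ consumes and produces one unit of $\mathit{val}_c$.
- $\mathit{start}$ consumes one unit of each $\mathit{val}_c$.

Take the $\mathit{root}$-configuration with $\mathit{val}_c=1$ and $\mathit{gap}_c=N$ for both $c$. For each $b$ that is a move or $\mathit{start}$, take also one configuration satisfying $\mathit{lab}\wedge g_b$, with $N+2$ units of every resource. The states are the configurations reachable from these. There are finitely many, and (I1) and (I4) hold. We check (I2) and (I3) in three cases.

*States satisfying $\mathit{lab}$.* No $\mathit{sel}_e$ is applicable, so no $\mathit{go}$-fluent is ever made true. An execution therefore contains at most one move, and it contains at most one $\mathit{start}$. Every resource stays at least $N$, so each operator is applicable whenever its guard holds. These states are safe.

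*States satisfying $\neg\mathit{lab}\wedge\neg\mathit{on}$.* No move and no $\mathit{start}$ has occurred, so the resources have their initial amounts. Again each operator is applicable whenever its guard holds, and these states are safe.

*States satisfying $\neg\mathit{lab}\wedge\mathit{on}$.* We claim that for each such state there is a faithful path, ending in some $q$ with value $\mathbf n$, such that:

1. $\mathit{val}_c=n_c$ and $\mathit{gap}_c=N-n_c$ for both $c$;
2. $\mathit{seen}_t$ holds only if $t$ is true at $\mathbf n$, and $\mathit{at}_{q'}$ holds only if $q'=q$;
3. the true $\mathit{go}$- and $\mathit{to}$-fluents are either (α) just $\mathit{to}_q$, or (β) just $\mathit{go}_x$ and $\mathit{to}_{q'}$, for an edge $q\xrightarrow{[t]\,x}q'$ that extends the path faithfully.

Immediately after $\mathit{start}$, this holds for the empty path, with (α). By item 1, a test is applicable iff it is true at $\mathbf n$, so tests preserve the claim. By item 2, $\mathit{sel}_e$ is applicable only if $e$ extends the path faithfully, and it then establishes (β). The operator $\mathit{arr}_{q'}$ is applicable only under (α) with $q'=q$, so it preserves the claim. The guard of a move holds only under (β), and only for the move of that edge. The extended path has its value in $[0,N]^2$, so the move has enough resources. Afterwards the claim holds for the extended path, with (α).

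This proves the claim, and also (I2) for moves. The operators $\mathit{sel}_e$ and $\mathit{arr}_q$ need no resources, and the guard of $\mathit{start}$ is false. If $\mathit{must}_t$ holds, then $q=p_t$, so $t$ is true at $\mathbf n$ and hence applicable. Finally $q\neq\mathit{acc}$, so the state is safe. ∎

### 4.3 Accepting machines

**Lemma 9.** *If the machine accepts, then $\Sigma$ has no implementation, whatever the number of fluents and resources.*

*Proof.* Suppose that there is an implementation. By (I4), it has a $\mathit{root}$-state $s_0$. Let $\mathbf m_0$ be its resource vector.

Call the tests and the operators $\mathit{arr}_q$ and $\mathit{sel}_e$ *idle*. List them as $b_1,\dots,b_h$, with the tests first, then the $\mathit{arr}_q$, then the $\mathit{sel}_e$. By (I1) and (I2), the plan $b_1^{K_1}\cdots b_h^{K_h}$ is executable at $s_0$ for all positive exponents, and $\neg\mathit{on}$ holds throughout. Letting one exponent grow gives
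$$\Delta_b\geq0\quad\text{for every idle }b.\tag{3}$$

*Step 1: fluents never block a test.* Let $t$ be a test. Its precondition holds at $s_0$, since $\mathit{must}_t$ does. It also holds after some application of each operator $b$. For idle $b$, use the plan above, along which $\neg\mathit{on}$ holds. For any other $b$, apply $b$ at a state satisfying $\mathit{lab}\wedge g_b$, after which $\mathit{lab}$ still holds. By Lemma 2, $\mathrm{pre}_t$ holds at every state reachable from $s_0$. At these states, $t$ can be blocked only by a lack of resources.

*Step 2: classifying the resources.* Say that a state *rests at* $q$ if it satisfies $\mathit{on}\wedge\neg\mathit{lab}\wedge\mathit{at}_q$. For an edge $e=q\xrightarrow{[t]\,x}q'$, let
$$\langle e\rangle=t\ \mathit{sel}_e\ x\ \mathit{arr}_{q'},$$
omitting $t$ if $e$ has no test. Extend this notation to paths by concatenation. By (I1) and (I2), $\langle e\rangle$ is executable at any state resting at $q$ at which its test, if any, is applicable. The resulting state rests at $q'$.

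The state $s_0\cdot\mathit{start}$ rests at $o$, and the three cycles have no tests. So the plan of each cycle can be repeated indefinitely, and its total effect on every resource is non-negative.

Call a resource *primary* if some idle operator increases it. Call it *secondary* if it is not primary and the plan of some cycle increases it. Call it *rigid* otherwise. On a rigid resource, every idle operator has effect zero by (3), and the plan of each cycle has effect zero. Consequently, on rigid resources, $\Delta_{\mathit{nop}}=0$ and $\Delta_{\mathit{dec}_c}=-\Delta_{\mathit{inc}_c}$.

For $K,L\geq1$, let $U_{K,L}$ be the plan $b_1^K\cdots b_h^K\,\mathit{start}$, followed by $L$ copies of the plan of each cycle. It is executable at $s_0$ and ends resting at $o$. Let $\gamma$ be a path of value $\mathbf n$. If $U_{K,L}\langle\gamma\rangle$ is executable at $s_0$, then the final amounts of the rigid resources are the corresponding entries of
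$$\mu(\mathbf n)=\mathbf m_0+\Delta_{\mathit{start}}+n_1\Delta_{\mathit{inc}_1}+n_2\Delta_{\mathit{inc}_2}.$$
In particular, they depend only on $\mathbf n$.

Say that a test $t$ is *available at* $\mathbf n$ if $\mu(\mathbf n)\geq\mathrm{con}_t$ on all rigid resources. A path is *available* if all its tests are available at the values where they are used.

*Step 3: available paths can be executed.* Let $\gamma$ be an available path. We find $K$ and $L$ such that $U_{K,L}\langle\gamma\rangle$ is executable at $s_0$. Let $D\geq1$ bound all entries of all consumption vectors. First put $L=D(|\langle\gamma\rangle|+1)$. Then let $l$ be the length of the part of $U_{K,L}\langle\gamma\rangle$ that begins with $\mathit{start}$, which does not depend on $K$. Put $K=D(l+1)$.

Each primary resource is at least $K$ just before $\mathit{start}$, by (3). Each secondary resource is at least $L$ after $U_{K,L}$, since no cycle decreases it and one increases it. A single operator removes at most $D$ units. So all primary and secondary resources remain at least $D$ while $\langle\gamma\rangle$ is being executed.

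Whenever a test of $\langle\gamma\rangle$ is reached, its precondition holds by Step 1, the non-rigid resources suffice by the choice of $K$ and $L$, and the rigid resources suffice by availability. Hence the whole plan is executable. Its final state rests at the last location of $\gamma$. Applying (I2) and (I3) to this state gives:

- **(A)** If an available path of value $\mathbf n$ ends in $p_t$, then $t$ is available at $\mathbf n$.
- **(B)** No available path ends in $\mathit{acc}$.

*Step 4: the computation of the machine is available.* Call $\mathbf n\in\mathbb N^2$ *calibrated* if, for all $\mathbf n'$ with $\mathbf 0\leq\mathbf n'\leq\mathbf n$, every test true at $\mathbf n'$ is available at $\mathbf n'$. We prove the following by induction along the computation: whenever the machine is in state $q$ with counters $\mathbf n$, some available path of value $\mathbf n$ ends in $q$, and $\mathbf n$ is calibrated.

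For the initial configuration, use the edge from $o$ to $q_0$. The vector $\mathbf 0$ is calibrated by (A), applied to the edges from $o$ to $p_{\mathit{zero}_1}$ and $p_{\mathit{zero}_2}$.

Assume the statement for $(q,\mathbf n)$, with path $\gamma$. If the instruction at $q$ is conditional, the test of the branch taken is true at $\mathbf n$, and hence available there. So $\gamma$ extends to an available path. Its value lies between $\mathbf 0$ and $\mathbf n$ and is therefore calibrated.

If the instruction increments counter $c$, then $\gamma$ extends by an edge without a test. It remains to show that $\mathbf n+\mathbf e_c$ is calibrated, where $\mathbf e_c$ is the $c$-th unit vector. The only vectors not yet covered have the form $\mathbf n'+\mathbf e_c$ with $\mathbf 0\leq\mathbf n'\leq\mathbf n$. Extend $\gamma$ from $q$ to $\mathit{cal}$, and take the decrementing loops until the value is $\mathbf n'$. These loops use only true tests, at values between $\mathbf 0$ and $\mathbf n$. So the resulting path $\gamma'$ is available.

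Exactly two tests are true at $\mathbf n'+\mathbf e_c$, namely $\mathit{pos}_c$ and one test $t$ on counter $3-c$. The test $t$ is also true at $\mathbf n'$, and hence available at $\mathbf n'$. Thus each of the edges
$$\mathit{cal}\xrightarrow{\mathit{inc}_c}p_{\mathit{pos}_c}\qquad\text{and}\qquad\mathit{cal}\xrightarrow{[t]\,\mathit{inc}_c}p_t$$
extends $\gamma'$ to an available path of value $\mathbf n'+\mathbf e_c$. By (A), both tests are available at $\mathbf n'+\mathbf e_c$. This completes the induction.

Since the machine accepts, some available path ends in $\mathit{acc}$. This contradicts (B). ∎

### 4.4 The undecidability theorem

**Theorem 4.** *Satisfiability over STRIPS models with resources is undecidable. It remains undecidable under any combination of the following restrictions: the model is finite, it has four resources, and it has no auxiliary fluents.*

*Proof.* The formula $\varphi_\Sigma$ is computable from the machine. If the machine rejects, then $\varphi_\Sigma$ has a model meeting all three restrictions, by Lemmas 8 and 6(b). If it accepts, then $\varphi_\Sigma$ has no STRIPS model with any number of resources, by Lemmas 9 and 6(a). A decision procedure for any of these problems would separate rejecting from accepting machines. ∎

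**Corollary 2.** *The set of formulas valid in all finite STRIPS models with resources is not recursively enumerable.*

*Proof.* Finite models can be enumerated and checked, so the formulas that fail in some finite model are recursively enumerable. If the valid ones were too, satisfiability over finite models would be decidable. ∎

Our tests consume and produce the same resource. This feature can be removed, so the result also covers operators that simply add a vector of weights to the resources.

**Corollary 3.** *Satisfiability is undecidable over STRIPS models with resources in which every operator $a$ has $\mathrm{con}_a=0$ or $\mathrm{pro}_a=0$.*

*Proof.* Take a fresh fluent $\mathit{busy}$. Obtain $\varphi'$ from $\varphi_\Sigma$, with $\mathsf A$ and $\mathsf E$ expanded, by conjoining $\neg\mathit{busy}$ to both arguments of every atom.

Given a STRIPS model of $\varphi_\Sigma$ with resources, split each operator $b$ in two, using a fresh fluent $\mathit{busy}_b$. The operator $b^-$ requires $\mathrm{pre}_b\cup\{\neg\mathit{busy}\}$, consumes $\mathrm{con}_b$, and has effect $\{\mathit{busy},\mathit{busy}_b\}$. The operator $b^+$ requires $\mathit{busy}_b$, produces $\mathrm{pro}_b$, and has effect $\mathrm{eff}_b\cup\{\neg\mathit{busy},\neg\mathit{busy}_b\}$. Make the fresh fluents false in the old states, and add the intermediate states. Every execution between $\neg\mathit{busy}$-states is a sequence of pairs $b^-b^+$, so $\varphi'$ holds.

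Conversely, apply Lemma 4 to a STRIPS model of $\varphi'$ with resources. None of the resulting operators makes $\mathit{busy}$ true. The $\neg\mathit{busy}$-states, which exist because $\varphi'$ has a negative atom, therefore form a model of $\varphi_\Sigma$. We conclude as in Theorem 4. ∎

## 5 Final Remarks

The NP bound for knowing how depends on the freedom to choose the actions of a model. It survives determinism (Proposition 1), but it fails for STRIPS operators. Their effects do not depend on the state, so what a plan does at one state constrains what it does at all others. The logic can exploit this without naming any action. Satisfiability becomes PSpace-complete over the vocabulary of the formula, NExpTime-complete with auxiliary fluents, and undecidable with resources.

Three questions remain open. Our undecidability proof needs four resources, and we do not know what happens with one, two or three. Proposition 1 uses fresh symbols, so it does not cover deterministic models whose states are valuations of the symbols of the formula. This is the case of conditional effects without auxiliary fluents. Finally, Example 1 shows that STRIPS models validate more formulas than Wang's logic does, and it would be useful to have a natural complete proof system for them.

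## References

Areces, C., Barceló, P., Cassano, V., Castro, P.F., Demri, S., Fervari, R., 2026. Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819.

Areces, C., Cassano, V., Castro, P.F., Fervari, R., Saravia, A.R., 2023. How easy it is to know how: An upper bound for the satisfiability problem. In: JELIA 2023. arXiv:2309.17094.

Badouel, E., Bernardinello, L., Darondeau, P., 2015. *Petri Net Synthesis*. Springer.

Börger, E., Grädel, E., Gurevich, Y., 1997. *The Classical Decision Problem*. Springer.

Bylander, T., 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 165–204.

Chapman, D., 1987. Planning for conjunctive goals. *Artificial Intelligence* 32, 333–377.

Demri, S., Fervari, R., 2023. Model-checking for ability-based logics with constrained plans. In: AAAI 2023.

Feuillade, G., 2005. *Spécification logique de réseaux de Petri*. Ph.D. thesis, Université de Rennes 1.

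Fikes, R.E., Hart, P.E., Nilsson, N.J., 1972. Learning and executing generalized robot plans. *Artificial Intelligence* 3, 251–288.

Fikes, R.E., Nilsson, N.J., 1971. STRIPS: A new approach to the application of theorem proving to problem solving. *Artificial Intelligence* 2, 189–208.

Karp, R.M., Miller, R.E., 1969. Parallel program schemata. *Journal of Computer and System Sciences* 3, 147–195.

Minsky, M.L., 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nebel, B., 2000. On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research* 12, 271–315.

Schlachter, U., 2016. Bounded Petri net synthesis from modal transition systems is undecidable. In: CONCUR 2016.

Wang, Y., 2015. A logic of knowing how. In: LORI 2015. arXiv:1505.06651.

Wang, Y., 2018. A logic of goal-directed knowing how. *Synthese* 195, 4419–4439.

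Yu, Q., Li, Y., Wang, Y., 2016. A dynamic epistemic framework for conformant planning. In: TARK 2015. arXiv:1606.07528.
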